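# Extra-Newton: A Short Proof of Noise-Adaptive Second-Order Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antonakopoulos, Kavis and Cevher showed that their Extra-Newton method minimizes a convex function with Lipschitz Hessian at the rate $O(\sigma_g/\sqrt T+\sigma_H/T^{3/2}+1/T^3)$, without knowing any problem parameter. We give a short, self-contained proof of this theorem, with explicit constants and for all admissible inputs of the method. The proof retains, in the regret bound, the product of each prediction error with the corresponding step length. One application of Cauchy–Schwarz then handles smoothness and both kinds of noise together. No auxiliary step-size, threshold iteration or truncation is needed.

## 1. Introduction

For smooth convex minimization with noisy gradients, the optimal first-order rate is $O(\sigma/\sqrt T+1/T^2)$ [8]. On a bounded domain, adaptive methods such as UniXGrad [7] attain it without knowing the smoothness constant or the noise level. With exact second derivatives and a Lipschitz Hessian, accelerated cubic regularization gives the faster rate $O(1/T^3)$ [11].

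Antonakopoulos, Kavis and Cevher [1] joined these two lines of work. Their Extra-Newton method has the $1/T^3$ rate and adapts to unknown noise in both the gradient and the Hessian. Other algorithms have since improved the Hessian-noise term [2] and then the deterministic term [3], using knowledge of the problem parameters. Our concern is the proof of the adaptive guarantee:

> *How much machinery does the universal rate of Extra-Newton require?*

The difficulty lies in one place. The regret bound has a positive term that grows with the accumulated prediction error. This term must be offset by squared step lengths, which carry random, time-varying weights. Following [7], the proof in [1] replaces each error by the minimum of its exact and noisy versions, and builds a second step-size sequence from these minima. It then locates the last iteration at which that sequence exceeds a threshold, and distinguishes cases accordingly. We know of no other published proof of the theorem.

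Cleaner devices have since appeared for first-order methods. Rodomanov et al. [14] use a different step-size and bound it by solving a nonlinear recurrence. Rodomanov, Jiang and Stich [13] compare the AdaGrad step-size with a virtual constant one, telescope increments truncated at that level, and finally tune the level. Chakraborty et al. [5] carry this approach to the extragradient method with an arbitrary diameter estimate. These works do not treat Extra-Newton, but [5, 13] offer the closest alternative route. The argument below also dispenses with their virtual level, truncation and tuning.

**Contributions.**

1. We reprove the main theorem of [1], their Theorem 3.2, with its full dependence on every parameter. The guarantee for their implicit scheme follows as a corollary.
2. We prove a regret inequality whose statement contains no time-varying step-sizes (Proposition 3.3). It reduces the difficult step above to one line, namely (11).

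The proof has three ingredients: (i) the anytime online-to-batch conversion of [6, 7], with the separate weights of [1]; (ii) the extragradient inequality [10, 12], together with the usual AdaGrad estimate [9]; and (iii) a self-bounding inequality for the prediction errors. The first two are standard, and we prove what we need of them. The third uses the principle that a lower bound on regret limits the movement of the iterates, known from learning in games [4]. What we add is to measure that movement *against the prediction errors*. We have not seen this done elsewhere.

**Table 1.** How the adaptive term is controlled.

| Analysis | Method covered | Device |
|---|---|---|
| [1], following [7] | Extra-Newton | minima of errors, second step-size sequence, threshold iteration |
| [14] | first-order | nonlinear recurrence for the step-size |
| [5, 13] | first-order | virtual step-size, truncated increments, tuning |
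| This paper | Extra-Newton | Cauchy–Schwarz |

## 2. Problem setup

We consider
$$
\text{minimize } f(x)\quad\text{subject to } x\in\mathcal X, \tag{Opt}
$$
where $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter $D$. Vector norms are Euclidean and matrix norms are operator norms. We fix a minimizer $x^*$.

**Assumption 2.1.** The function $f$ is convex and twice differentiable on $\mathcal X$, and
$$
\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'\in\mathcal X. \tag{H-smooth}
$$

Integrating along the segment from $x'$ to $x$ gives
$$
\|\nabla f(x)-\nabla f(x')-\nabla^2f(x')(x-x')\|\le \tfrac L2\|x-x'\|^2. \tag{1}
$$

**Oracle feedback.** A query at $x$ draws a fresh independent sample $\xi$. It returns a vector $g(x,\xi)$ and a symmetric matrix $H(x,\xi)$ satisfying
$$
\mathbb E\,g(x,\xi)=\nabla f(x),\qquad
\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma_g^2,\qquad
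\mathbb E\|H(x,\xi)-\nabla^2f(x)\|^2\le\sigma_H^2. \tag{2}
$$
In [1] the matrix $H$ is also assumed unbiased. We need neither this nor positive semidefiniteness. From a query at $x'$, the gradient at $x$ is predicted by
$$
\tilde{\mathbf F}(x;x',\xi)=g(x',\xi)+H(x',\xi)(x-x'). \tag{3}
$$

*Remark 2.1.* In two places we read the statement of [1] as its own proof does. First, the guarantee is in expectation, although the expectation sign is omitted there. Second, the displayed definition of $\tilde{\mathbf F}$ in [1] has a factor $\frac12$ before the Hessian. The accompanying text describes the gradient of the Taylor polynomial, and the proofs use (3). The factor is a misprint: Appendix F shows that the theorem would be false with it.

## 3. Method

Fix $p\ge2$ and put
$$
a_t=t^2,\qquad b_t=t^p,\qquad B_t=\sum_{s=1}^tb_s,\qquad k=p+1 .
$$
The method queries the oracle at the weighted averages
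$$
\tilde X_t=\frac{b_tX_t+\sum_{s<t}b_sX_{s+1/2}}{B_t},\qquad
\bar X_{t+1/2}=\frac{\sum_{s\le t}b_sX_{s+1/2}}{B_t}.
$$
These definitions and the bound $B_t\ge\int_0^ts^p\,ds$ give
$$
\bar X_{t+1/2}-\tilde X_t=\frac{b_t}{B_t}(X_{t+1/2}-X_t),\qquad \frac{b_t}{B_t}\le\frac kt. \tag{4}
$$

### 3.1. Explicit algorithm

**Algorithm 1** (Extra-Newton [1]). Choose $X_1\in\mathcal X$ and $\gamma,\beta_0>0$, and set $S_0=\sqrt{\beta_0}$. For $t=1,\dots,T$:

1. Set $\gamma_t=\gamma/S_{t-1}$.
2. Choose, measurably,
$$
X_{t+1/2}\in\arg\min_{x\in\mathcal X}\ a_t\langle g(\tilde X_t,\xi_t),x\rangle+\frac{a_tb_t}{2B_t}\langle H(\tilde X_t,\xi_t)(x-X_t),x-X_t\rangle+\frac{\|x-X_t\|^2}{2\gamma_t}.
$$
3. With $v_t=a_t\,g(\bar X_{t+1/2},\xi_{t+1/2})$, set
$$
X_{t+1}=\arg\min_{x\in\mathcal X}\ \langle v_t,x\rangle+\frac{\|x-X_t\|^2}{2\gamma_t}.
$$
4. With $m_t=a_t\tilde{\mathbf F}(\bar X_{t+1/2};\tilde X_t,\xi_t)$ and $e_t=v_t-m_t$, set $S_t=\sqrt{S_{t-1}^2+\|e_t\|^2}$.

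**Theorem 3.1.** *Suppose Assumption 2.1 and (2) hold, and let $\rho=\max\{D,\gamma\}$. For every $T\ge1$, Algorithm 1 satisfies*
$$
\mathbb E f(\bar X_{T+1/2})-f(x^*)\le
\frac{8k\rho^2\sigma_g}{\gamma\sqrt T}
+\frac{4k^2D\rho^2\sigma_H}{\gamma\,T^{3/2}}
+\frac{8k^3LD\rho^3+\frac12kD^2\sqrt{\beta_0}}{\gamma\,T^3}.
$$

*Remark 3.1.* Since $\rho^2\le D^2+\gamma^2$ and $\rho^3\le D^3+\gamma^3$, the right side is
$$
O\!\left(\frac{\frac{D^2+\gamma^2}{\gamma}\sigma_g}{\sqrt T}
+\frac{\frac{D^3+D\gamma^2}{\gamma}\sigma_H}{T^{3/2}}
+\frac{\max\left\{L\frac{D^4+D\gamma^3}{\gamma},\ \sqrt{\beta_0}\frac{D^2+\gamma^2}{\gamma}\right\}}{T^3}\right).
$$
This is Theorem 3.2 of [1]. As there, the hidden constant depends only on $p$.

The proof passes through the regret on the observed gradients,
$$
R_T=\sum_{t=1}^T\langle v_t,X_{t+1/2}-x^*\rangle. \tag{Reg}
$$
The first step is the known conversion from regret to function values.

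**Lemma 3.2.** *In the setting of Theorem 3.1,* $\ \mathbb Ef(\bar X_{T+1/2})-f(x^*)\le k\,\mathbb E R_T/T^3$.

The second step bounds the regret in terms of the step lengths and the total prediction error,
$$
r_t=\|X_{t+1/2}-X_t\|,\qquad V=\Big(\sum_{t=1}^T\|e_t\|^2\Big)^{1/2}.
$$

**Proposition 3.3.** *On every run of Algorithm 1,*
$$
\gamma R_T+\rho\sum_{t=1}^T\|e_t\|\,r_t\le \tfrac12D^2\sqrt{\beta_0}+4\rho^2V. \tag{5}
$$

The mixed sum in (5) replaces the customary $\sum_t r_t^2/\gamma_{t+1}$, and this is what shortens the analysis. Taylor's formula gives $\|e_t\|\le Kr_t+n_t$, where $K$ is a constant and $n_t$ is oracle noise. Multiplying by $\|e_t\|$ and summing puts $V^2$ on the left and the mixed sum on the right. Unless the regret is already small, (5) says that the mixed sum is at most *linear* in $V$. This bounds $V$, and (5) then bounds the regret.

### 3.2. Implicit algorithm

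The conceptual scheme of [1] uses exact oracles and replaces step 2 by the equation
$$
X_{t+1/2}=\Pi_{\mathcal X}(X_t-\gamma_tm_t), \tag{Implicit}
$$
where $\Pi_{\mathcal X}$ is the Euclidean projection. Its guarantee, Theorem 3.1 of [1], needs no separate analysis.

**Corollary 3.4.** *Under Assumption 2.1, the implicit scheme satisfies*
$$
f(\bar X_{T+1/2})-f(x^*)\le\frac{8k^3LD\rho^3+\frac12kD^2\sqrt{\beta_0}}{\gamma T^3}.
$$

## 4. Conclusion

The universal rate of Extra-Newton follows from two telescoping sums, Taylor's formula and Cauchy–Schwarz. Smoothness enters only through the estimate $\|e_t\|\le Kr_t+n_t$, and the regret is bounded on each sample path before any expectation is taken. It would be interesting to know whether an equally direct argument can give a noise-adaptive version of the optimal rate of [3].

---

# Appendix

## A. Preface

Appendices B–D contain the complete proof of Theorem 3.1 and rely on no result from the references. Appendix E treats the implicit scheme. Appendix F justifies the correction in Remark 2.1 and is not used elsewhere.

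## B. Online-to-batch Conversion (Lemma 3.2)

*Proof.* Let $\Delta_t=f(\bar X_{t+1/2})-f(x^*)\ge0$ and $W_t=a_tB_t/b_t$. Terms with coefficient $B_0=W_0=0$ are read as zero. By the definition of the averages,
$$
b_t(X_{t+1/2}-x^*)=b_t(\bar X_{t+1/2}-x^*)+B_{t-1}(\bar X_{t+1/2}-\bar X_{t-1/2}).
$$
Take the inner product with $\frac{a_t}{b_t}\nabla f(\bar X_{t+1/2})$. Convexity, and then the fact that $a_t/b_t$ is non-increasing, give
$$
a_t\langle\nabla f(\bar X_{t+1/2}),X_{t+1/2}-x^*\rangle
\ge\frac{a_t}{b_t}\big(B_t\Delta_t-B_{t-1}\Delta_{t-1}\big)
\ge W_t\Delta_t-W_{t-1}\Delta_{t-1}.
$$
Both $X_{t+1/2}$ and $\bar X_{t+1/2}$ are determined before $\xi_{t+1/2}$ is drawn. Hence the left side has the same expectation as $\langle v_t,X_{t+1/2}-x^*\rangle$. Summing gives $\mathbb ER_T\ge W_T\,\mathbb E\Delta_T$, and $W_T\ge T^3/k$ by (4). ∎

## C. Template Regret Bound (Proposition 3.3)

*Proof.* Write $d_t=\|X_t-x^*\|$ and $u_t=\|X_{t+1/2}-X_{t+1}\|$. By (4), the objective of step 2 has gradient $m_t+(X_{t+1/2}-X_t)/\gamma_t$ at $X_{t+1/2}$. First-order optimality over the convex set $\mathcal X$ holds whether or not that objective is convex. Test it at $X_{t+1}$, and test the optimality condition of step 3 at $x^*$. Using $2\langle y-x,z-y\rangle=\|x-z\|^2-\|y-z\|^2-\|y-x\|^2$, we obtain
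$$
\begin{aligned}
2\gamma\langle m_t,X_{t+1/2}-X_{t+1}\rangle&\le S_{t-1}\big(\|X_t-X_{t+1}\|^2-u_t^2-r_t^2\big),\\
2\gamma\langle v_t,X_{t+1}-x^*\rangle&\le S_{t-1}\big(d_t^2-d_{t+1}^2-\|X_t-X_{t+1}\|^2\big).
\end{aligned} \tag{6}
$$
Add these inequalities. Since $v_t=m_t+e_t$ and $\gamma\le\rho$,
$$
2\gamma\langle v_t,X_{t+1/2}-x^*\rangle\le2\rho\|e_t\|u_t+S_{t-1}\big(d_t^2-d_{t+1}^2-u_t^2-r_t^2\big). \tag{7}
$$

The usual next step applies Young's inequality to $\|e_t\|u_t$. We apply it to $\|e_t\|r_t$ as well. Since $\|e_t\|^2=S_t^2-S_{t-1}^2\le2S_t(S_t-S_{t-1})$,
$$
2\rho\|e_t\|(u_t+r_t)\le S_t(u_t^2+r_t^2)+\frac{2\rho^2\|e_t\|^2}{S_t}
\le S_t(u_t^2+r_t^2)+4\rho^2(S_t-S_{t-1}). \tag{8}
$$
Adding (7) and (8) gives
$$
2\gamma\langle v_t,X_{t+1/2}-x^*\rangle+2\rho\|e_t\|r_t
\le S_{t-1}d_t^2-S_td_{t+1}^2+(S_t-S_{t-1})\big(d_{t+1}^2+u_t^2+r_t^2+4\rho^2\big).
$$
The last bracket is at most $3D^2+4\rho^2\le8\rho^2$. Summed over $t$, the right side is therefore at most $S_0D^2+8\rho^2(S_T-S_0)$. Finally, $S_T=\sqrt{S_0^2+V^2}\le S_0+V$, and dividing by $2$ gives (5). ∎

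## D. The Universal Rate of Extra-Newton (Theorem 3.1)

*Proof.* **Prediction error.** Let $\epsilon_t$ and $\delta_t$ be the errors of the gradient and Hessian estimates at $\tilde X_t$. Let $\epsilon_{t+1/2}$ be the error of the gradient estimate at $\bar X_{t+1/2}$. By (4), these two points are at distance at most $kr_t/t$. So (1) gives
$$
\|e_t\|\le t^2\left(\frac L2\Big(\frac{kr_t}t\Big)^2+\frac{kr_t}t\|\delta_t\|+\|\epsilon_t\|+\|\epsilon_{t+1/2}\|\right). \tag{9}
$$
Since $r_t\le D$, it follows that
$$
\|e_t\|\le Kr_t+n_t,\qquad K=\tfrac12k^2LD,\qquad n_t=kDt\|\delta_t\|+t^2\big(\|\epsilon_t\|+\|\epsilon_{t+1/2}\|\big). \tag{10}
$$
Put $N=(\sum_{t=1}^Tn_t^2)^{1/2}$.

**Regret.** Suppose that $\gamma R_T>\frac12D^2\sqrt{\beta_0}$. Then (5) gives $\sum_t\|e_t\|r_t\le4\rho V$. By (10) and Cauchy–Schwarz,
$$
V^2\le K\sum_{t=1}^T\|e_t\|r_t+\sum_{t=1}^T\|e_t\|n_t\le(4K\rho+N)\,V. \tag{11}
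$$
Thus $V\le4K\rho+N$, and (5) yields
$$
\gamma R_T\le\tfrac12D^2\sqrt{\beta_0}+4\rho^2(4K\rho+N). \tag{12}
$$
If the supposition fails, (12) is immediate. So (12) holds on every run.

**Expectation.** By (2) and the triangle inequality for the mean-square norm, $(\mathbb En_t^2)^{1/2}\le kD\sigma_HT+2\sigma_gT^2$ for $t\le T$. Hence
$$
\mathbb EN\le(\mathbb EN^2)^{1/2}\le kD\sigma_HT^{3/2}+2\sigma_gT^{5/2}.
$$
Take expectations in (12) and apply Lemma 3.2:
$$
\mathbb Ef(\bar X_{T+1/2})-f(x^*)\le\frac{k}{\gamma T^3}\Big(\tfrac12D^2\sqrt{\beta_0}+8k^2LD\rho^3+4kD\rho^2\sigma_HT^{3/2}+8\rho^2\sigma_gT^{5/2}\Big).
$$
This is the stated bound. ∎

## E. The Implicit Algorithm (Corollary 3.4)

*Proof.* Step 2 was used only to obtain the first inequality in (6). The optimality condition of the projection in (Implicit) gives the same inequality. The proof of Theorem 3.1 therefore applies with $\sigma_g=\sigma_H=0$. ∎

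## F. The Factor One Half (Remark 2.1)

Suppose step 4 used $\frac12H$ in place of $H$ in (3). Take exact oracles and
$$
\mathcal X=[0,1]^2,\qquad f(x,y)=\tfrac\lambda2x^2+y\quad(\lambda>0),\qquad X_1=(1,1),\qquad\gamma=1,\qquad\beta_0=4.
$$
Here $L=0$, so the claimed bound is $O(1/T^3)$ uniformly in $\lambda$.

The first iteration gives $X_{3/2}=(\frac2{\lambda+2},\frac12)$, and the altered error has norm $\|e_1\|=\lambda^2/(2\lambda+4)$. Thus $\gamma_t\to0$ as $\lambda\to\infty$, for every $t\ge2$. Both subproblems separate by coordinates, and the second coordinate of $X_{t+1/2}$ equals $\max\{0,\frac12-\sum_{s=2}^ta_s\gamma_s\}$. For every fixed $T$, therefore,
$$
\liminf_{\lambda\to\infty}\big(f(\bar X_{T+1/2})-f(x^*)\big)\ge\tfrac12 .
$$
For large $T$ this contradicts the claimed bound, so the factor must be removed.
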